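\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\Rightarrow}
\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\El}[1]{\langle #1\rangle}
\newcommand{\red}{\blacktriangleright}
\newcommand{\thc}{\vdash_{\!c}}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\G}{\Gamma}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\dom}{\mathrm{dom}}

\begin{document}

\title{Rewriting modulo in Deduction modulo:\\
counterexamples and a direct proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Blanqui stated in 2003 a strong normalization theorem for
$\beta$-reduction and rewriting modulo equations in the Calculus of
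Algebraic Constructions. We show that it is false, even in the weaker
form proposed in 2007: associativity and one rule suffice.

We then prove a corrected theorem. Higher-order equations must be safe
and must preserve the precedence and the output type, and chains of
recursive calls must terminate modulo the equations. Three side
conditions on rules are also slightly strengthened. The proof uses only
the basic metatheory of the calculus, and one ordinal height takes the
place of the commutation lemmas and of the orderings on equivalence
classes.
\end{abstract}

\section{Introduction}

The Calculus of Algebraic Constructions (CAC) \cite{thesis,mscs} adds to
the Calculus of Constructions (CC) \cite{cc} function and predicate
symbols that compute by rewrite rules. In \cite{rta}, Blanqui also allows
equations such as associativity and commutativity. His main theorem says
that the conditions for strong normalization remain sufficient for
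rewriting modulo the equations, provided that these are linear, have
finite classes, are not headed by predicate symbols and satisfy a
computability closure condition. He later reported an error, and weakened
the claim so that higher-order rules use only matching modulo
\cite[Section~6]{ten}. The simply typed case is treated in detail in
\cite{tcs}.

The theorem cannot be proved at full strength, because it is false. The
three examples of Section~\ref{sec-cond} refute both the original claim
and the weakened one. We prove instead Theorem~\ref{thm-main}, which
keeps dependent types, polymorphism, type-level rules and both cases of
first-order rewriting. Its main new hypothesis is that chains of
recursive calls terminate modulo the equations. Higher-order equations
must also be safe and preserve the precedence and the output type. Three
minor strengthenings are listed after the statement. In exchange, the
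theorem needs neither finite classes nor linear higher-order equations.

Section~\ref{sec-chain} examines the chain condition when classes are
finite. It is necessary if recursive calls are subterms of right-hand
sides without bound variables. It is automatic if recursion follows the
subterm ordering and higher-order equations only permute arguments
compatibly with statuses. We give no criterion for it under the stronger
argument ordering mentioned in a footnote of \cite{rta}.

The argument of \cite{rta} adapts the model of \cite{mscs}. It adds a
commutation lemma for equations and $\beta$, the termination of the
subterm relation modulo, an analysis of parallel reduction, caps indexed
by conversion classes, and multisets of equivalence classes. Our proof of
Theorem~\ref{thm-main} needs none of these. We allow equations before
\emph{every} step, so that the height of a term is invariant under the
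equations by definition. Aliens are compared by height alone, and caps
have a single variable. We also build the model instead of importing it.
A greatest fixpoint is enough for constant predicates, and defined
predicates are interpreted without normal forms.

Most tools are known. We use Girard's candidates \cite{glt}, made of
well-typed terms as in \cite{cg}, and Mendler's fixpoints for positive
types \cite{mendler}. The shape of the interpretation and
Lemma~\ref{lem-match} follow \cite{mscs}. Proving that an interpretation
is defined while proving it sound is Streicher's method \cite{streicher}.
Caps and aliens come from \cite{rusi,jo}. Lemma~\ref{lem-proj} is due to
Breazu-Tannen and Gallier \cite{btg} and Dougherty \cite{dougherty}, and
its proof adapts a device of the former. The chain condition is a
dependency pair condition \cite{ag,mu,bgh}. The idea that equations must
respect the ordering on calls is in \cite{tcs}.

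\section{The Calculus of Algebraic Constructions}
\label{sec-cac}

We keep the notations of \cite{rta}. Terms are
\[ t,u ::= s \mid x \mid f \mid [x:t]u \mid tu \mid (x:t)u
   \qquad (s\in\{\star,\Box\}). \]
A symbol $f$ has an arity $\alpha_f$ and a closed, typable type
$\tau_f=(\vec x:\vec T)U$ with $|\vec x|=\alpha_f$. We call $U$ its
\emph{output type} and put $\G_f=\vec x:\vec T$. An application $f\vec t$
is \emph{full} if $|\vec t|=\alpha_f$. \emph{Algebraic} terms are made of
variables and full applications. In a rule $f\vec l\to r$, the left-hand
side is algebraic and contains the free variables of $r$. The rule is
\emph{non-duplicating} if each variable occurs at least as often on the
left as on the right. A symbol is \emph{defined} if it heads a rule, and
\emph{constant} otherwise.

Typing uses the rules (ax), (var), (weak), (prod), (abs) and (app) of CC,
and
\[
\text{(symb)}\ \frac{\vdash\tau_f:s}{\vdash f:\tau_f}
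\qquad
\text{(conv)}\ \frac{\G\vdash t:T\quad T\downarrow T'\quad\G\vdash T':s}
{\G\vdash t:T'}
\]
where $\downarrow$ is joinability by $\beta$ and the rules. We write
$\theta:\G\leadsto\Delta$ if $\Delta\vdash x\theta:x\G\theta$ for all
$x\in\dom(\G)$.

When we discuss a rule $f\vec l\to r$, we put $\tau_f=(\vec x:\vec T)U$
and $\gamma=\{\vec x\mapsto\vec l\}$. As in \cite{rta,mscs}, rules are
always assumed \emph{well typed}. This means that a rule comes with an
environment $\G$ and a substitution $\rho$, with disjoint domains, such
that:
\begin{itemize}
\item $\G\vdash f\vec l\rho:U\gamma\rho$ and $\G\vdash r:U\gamma\rho$;
\item if $f\vec l\sigma$ is typable in $\Delta$, then
$\sigma:\G\leadsto\Delta$ and $x\sigma\downarrow x\rho\sigma$ for every
variable $x$ of $\vec l$.
\end{itemize}

We take the following metatheory from \cite{thesis} and
\cite[Sections~2 and~3]{mscs}. It holds when reduction is confluent, and
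also when no rule is headed by a predicate symbol. Typing enjoys
weakening, substitution, inversion and subject reduction. Convertible
products have convertible components, so the types of a term are
convertible to each other. A typable term is a \emph{kind}
$(\vec x:\vec T)\star$, a \emph{predicate} (its type is a kind), or an
\emph{object}. Reduction and well-typed substitution preserve these
classes. In the phrase ``type or kind'', a type is a predicate of type
$\star$.

We also fix an inductive structure as in \cite{mscs}. Constant predicate
symbols carry a well-founded quasi-ordering, and each such $C$ has a set
$\Ind(C)$ of monotone argument positions, possibly empty. A symbol $g$
with $\G_g=\vec y:\vec W$ and output type $C\vec v$ is a
\emph{constructor} of $C$, even if it is defined. It has a set $\Acc(g)$
of positions such that, for $j\in\Acc(g)$:
\begin{itemize}
\item every predicate variable $Y$ free in $W_j$ equals some
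$v_{\iota_Y}$, and occurs only positively in $W_j$ if
$\iota_Y\in\Ind(C)$;
\item every predicate symbol of $W_j$ is constant, and is either smaller
than $C$, or equivalent to $C$ with only positive occurrences.
\end{itemize}
Here the root is positive. A sign passes from $(x:U)V$ to $V$ and,
reversed, to $U$. It passes from $[x:U]P$ and from $Pu$ to $P$, and from
$C'\vec a$ to $a_i$ if $i\in\Ind(C')$. Other positions have no sign. Of
\emph{primitive} symbols (first-order data types) we use two properties:
they are closed under equivalence, and the accessible arguments of their
constructors have types $C'\vec w$ with $C'$ primitive.

\section{Rewriting Modulo}

Let $\cR$ be a set of rules, and let $\cE$ be a symmetric set of rules,
called \emph{equations}. Put
${\to}={\to_\beta}\cup{\to_\cR}\cup{\to_\cE}$ and ${\sim}={\to_\cE^*}$.
Typing is that of the CAC with rules $\cR\cup\cE$.

Fix an infinite environment $\Omega$ that declares infinitely many
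variables of each type or kind well formed in it. Every finite
well-formed environment embeds in $\Omega$ after renaming. Let $\Lambda$
be the set of terms typable in $\Omega$, and write $t:T$ for
$\Omega\vdash t:T$. Let $\equiv$ be the equivalence generated by $\to$ on
$\Lambda$, and $\bar t$ the class of $t$. By subject reduction and
uniqueness of types, $\equiv$-equivalent terms have the same types. If
$\theta,\theta':\G\leadsto\Omega$ are pointwise equivalent and $t$ is
typable in $\G$, then $t\theta\equiv t\theta'$: change $\theta$ by one
step at a time.

We study the relation
\[ {\red}\;=\;{\sim}\,({\to_\beta}\cup{\to_\cR}), \]
which contains the relation ${\to_\beta}\cup{\sim\to_\cR}$ of \cite{rta}.
Let $\SN$ be the set of terms of $\Lambda$ with no infinite
$\red$-sequence. The \emph{height} of $t\in\SN$ is the ordinal
$h(t)=\sup\{h(t')+1\mid t\red t'\}$. An $\cE$-step preserves the height,
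a $\beta$- or $\cR$-step lowers it, and passing to a subterm does not
raise it.

\section{Conditions of strong normalization}
\label{sec-cond}

Symbols are split into \emph{first-order} ones, $\cF_1$, and
\emph{higher-order} ones, $\cF_\omega$. The output type of a first-order
symbol is $\star$, or $C\vec v$ with $C$ primitive. Rules and equations
are split into $\cR_1,\cR_\omega,\cE_1,\cE_\omega$ by their head. Let
$\cH$ consist of the higher-order symbols and the predicate symbols. We
fix a well-founded quasi-ordering on symbols, the \emph{precedence}. The
closure below is used only for heads in $\cH$, so we may put all other
symbols strictly below those of $\cH$.

Consider a rule or equation $(f\vec l\to r,\G,\rho)$. Its
\emph{accessible} pairs are generated as follows. Each
$(l_i,T_i\gamma\rho)$ is accessible. Let $g$ be a constructor of type
$(\vec y:\vec W)C\vec v$ and $\delta=\{\vec y\mapsto\vec u\}$. If
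$(g\vec u,C\vec v\delta\rho)$ is accessible and $j\in\Acc(g)$, then
$(u_j,W_j\delta\rho)$ is accessible. The rule is \emph{well formed} if
$(x,x\G)$ is accessible for all $x\in\dom(\G)$.

We equip the rule with a partial map $\kappa$ from predicate variables of
$\G$ to positions, such that $l_{\kappa_x}\rho=x$ and
$x\G=T_{\kappa_x}\gamma\rho$. The rule is \emph{safe} if the image of
$\kappa$ contains every $i$ such that $x_i$ is a predicate variable
occurring in $\vec T$ or $U$. It is \emph{small} if $\kappa_x$ is defined
and $l_{\kappa_x}=x$ for every predicate variable $x$ free in $r$.

The \emph{computability closure} $\Delta\thc t:T$ is typing with three
changes. The variables of $\G$ count as symbols smaller than $f$. The
rule (symb) applies only to symbols smaller than $f$. Finally, for $g$
equivalent to $f$, with $\tau_g=(\vec y:\vec W)V$ and
$\delta=\{\vec y\mapsto\vec u\}$, there is the rule
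\[
\text{(rec)}\ \frac{\thc\tau_g:s\qquad
\Delta\thc u_i:W_i\delta\ \text{ for all }i}{\Delta\thc g\vec u:V\delta}.
\]
A rule \emph{satisfies the schema} if it is well formed and
$\thc r:U\gamma\rho$. We fix the derivations used for each rule and
equation. The terms $g\vec u$ that (rec) introduces in them are its
\emph{recursive calls}, and the variables of $\Delta$ are \emph{local}. A
recursive call is \emph{decreasing} if $\vec u$ is smaller than $\vec l$
in the extension of the subterm ordering given by the \emph{status} of
the class of $f$: lexicographic, multiset, or a lexicographic sequence of
multisets. The General Schema of \cite{rta} asks in addition that
recursive calls be decreasing, and it restricts (conv).

The hypotheses of \cite{rta} on rules are essentially (A1)--(A4) below,
with the General Schema. Equations must not be headed by predicate
symbols, must be linear, and must have finite classes. Beyond this, an
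equation $f\vec l\to g\vec m$ need only have its arguments $m_i$ in the
closure of $\vec l$. The next three systems meet all these hypotheses.
They have no first-order or type-level rules, so the conditions attached
to those, confluence included, are void.

\paragraph{Associativity.}
Let $ord$ have constructors $s:ord\A ord$ and $lim:(nat\A ord)\A ord$.
Then $+:ord\A ord\A ord$ is higher-order, and both its arguments are
accessible. Give it multiset status, and take
\[ x+(y+z)=(x+y)+z, \qquad (x+y)+z\to x+x. \]
This equation is checked in \cite[Section~4]{rta}. The rule satisfies the
General Schema, since $\{x,x\}$ is smaller than $\{x+y,z\}$. Yet
\[ ((a+a)+a)+a\ \to_\cR\ (a+a)+(a+a)\ \sim\ ((a+a)+a)+a. \]

\paragraph{Commutativity.}
Give $+$ lexicographic status, and take $x+y=y+x$ with the rule
$s\,x+y\to x+s\,y$. Then $s\,a+a\to_\cR a+s\,a\sim s\,a+a$.

\paragraph{An unsafe equation.}
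This is a variant of Girard's operator $J$ \cite{hm}. Take $D:\star$, a
constructor $d:((X:\star)X\A X)\A D$, and equivalent symbols
$f:(X:\star)X\A X$ and $g:D\A D$ of arities $2$ and $1$. Take
\[ f\,D\,x=g\,x,\qquad g\,(d\,y)\to y\,D\,(d\,y). \]
There is no recursive call, but
$g\,(d\,f)\to_\cR f\,D\,(d\,f)\sim g\,(d\,f)$.

\medskip
In each loop the equation is applied at the root of the redex, so
rewriting with matching modulo loops too. The first two examples locate
the gap in \cite[Theorem~6]{rta}. After $f\vec t\sim g\vec u$, the
induction hypothesis is used below $g\vec u$, but it is known only below
$f\vec t$. The next definition supplies the missing ordering.

\begin{definition}[Calls]
A \emph{call} is a full application $f\vec t\in\Lambda$ with $f\in\cH$
and $\vec t\in\SN$. A \emph{weak step} between two calls is an
$\cE$-step. A \emph{strict step} is either a $\beta$- or $\cR$-step
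inside an argument, or a step from $f\vec l\sigma$ to $g\vec u\sigma$,
where $g\vec u$ is a recursive call of a rule or equation with left-hand
side $f\vec l$. Here $\sigma$ also instantiates the local variables.
\end{definition}

\begin{theorem}[Strong normalization]
\label{thm-main}
The relation $\red$, and hence ${\to_\beta}\cup{\sim\to_\cR}$, is
strongly normalizing on well-typed terms if the following conditions,
adapted from \cite{rta}, hold:
\begin{description}
\item[(A1)] If some rule is headed by a predicate symbol, then $\to$ is
confluent on $\Lambda$.
\item[(A2)] Both sides of every member of $\cR_1\cup\cE_1$ are algebraic
terms over $\cF_1$, and $\to_{\cE_1}^*\to_{\cR_1}$ terminates on such
terms. The set $\cE_1$ is non-duplicating, and so is $\cR_1$ unless
$\cR_\omega=\emptyset$.
\item[(A3)] The rules of $\cR$ headed in $\cH$ satisfy the schema and are
safe.
\item[(A4)] No equation is headed by a predicate symbol. Rules headed by
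predicate symbols are small. Once their left-hand sides are linearized,
they have no critical pair with each other or with any other rule or
equation.
\end{description}
and if the following conditions hold too:
\begin{description}
\item[(E)] Every $f\vec l\to g\vec m$ in $\cE_\omega$ is well formed and
safe, and $g$ is equivalent to $f$. With $\tau_g=(\vec y:\vec W)V$ and
$\delta=\{\vec y\mapsto\vec m\}$, we have $\thc m_i:W_i\delta$ for all
$i$, and $V\delta=U\gamma$.
\item[(C)] No sequence of steps between calls contains infinitely many
strict steps.
\end{description}
\end{theorem}

In (E), as in \cite{rta}, the closure condition puts every variable of
the equation in $\G$. Thus $\rho$ is trivial for these equations.

The first two examples show that (C) cannot be dropped, and the third
does the same for safety. For the precedence, take $f\,x=g\,x$ and
$g\,x\to f\,x$. Besides the equality of output types in (E), there are
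three minor strengthenings of \cite{rta}, which we do not claim to be
necessary:
\begin{itemize}
\item rules on first-order predicate symbols must also be safe;
\item (A4) linearizes left-hand sides, which changes nothing for
left-linear rules;
\item $x\G$ must be equal, not just convertible, to
$T_{\kappa_x}\gamma\rho$, which changes nothing when $x\G=\star$.
\end{itemize}

\section{Strong normalization proof}

We assume the hypotheses of Theorem~\ref{thm-main}.
Lemmas~\ref{lem-cand} to~\ref{lem-sound} build the model, which is the
part that \cite{rta} mostly takes from \cite{mscs}. The equations are
dealt with in Theorems~\ref{thm-fo} and~\ref{thm-ho}.

\subsubsection{Candidates.}

A term $t\in\Lambda$ is \emph{neutral} if no $t'\sim t$ is an
abstraction, a symbol with fewer arguments than its arity, or a full
application of a constructor. A \emph{candidate} is a set $R$ such that:
\begin{description}
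\item[(R1)] $R\subseteq\SN$;
\item[(R2)] $R$ is closed under $\to$;
\item[(R3)] $R$ contains every neutral term whose $\red$-reducts are all
in $R$.
\end{description}
The set $\SN$ is a candidate, and so is a nonempty intersection of
candidates. Hence candidates form a complete lattice. Each of them
contains the variables of $\Omega$.

\begin{lemma}
\label{lem-cand}
(a) Let $A$ be a set of pairs $(u,a)$ with $u\in\SN$, closed under
reduction of $u$. Let $(R_p)_{p\in A}$ be candidates with
$R_{(u,a)}=R_{(u',a)}$ when $u\to u'$. Then
\[ \Pi_{p\in A}R_p=\{t\in\SN\mid tu\in R_{(u,a)}
   \text{ whenever }(u,a)\in A\text{ and }tu\in\Lambda\} \]
is a candidate.

(b) Let $([x:U]v)u\in\Lambda$ with $[x:U]v$ and $u$ in $\SN$. A candidate
that contains $v\{x\mapsto u\}$ contains $([x:U]v)u$.
\end{lemma}

\begin{proof}
(a) Property (R2) holds because a term and its reducts have the same
types. For (R3), let $t$ be neutral. If $t'\sim t$, no step applies at
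the root of a term $t'u'$. So $tu$ is neutral, and each of its
$\red$-reducts is $\sim$-equivalent to some $t'u$ with $t\red t'$, or to
some $tu'$ with $u\red u'$. Conclude by induction on $h(u)$.

(b) The redex is neutral. A $\red$-reduct is either $\sim$-equivalent to
$v\{x\mapsto u\}$, or a redex whose contractum is a $\to^*$-reduct of
$v\{x\mapsto u\}$ and for which the pair $(h([x:U]v),h(u))$ is smaller.
Conclude by induction on this pair.\qed
\end{proof}

\subsubsection{Interpretation.}

A type or kind $T$ has a set $\cV(T)$ of \emph{values}, with a default
element $\top$. If $T$ is a type, $\cV(T)=\{\bullet\}$. The set
$\cV(\star)$ consists of the candidates, and its default is $\SN$. For a
kind $(x:U)K$, the values are the partial functions from
$(\Lambda/{\equiv})\times\cV(U)$ to $\cV(K)$, and the default is the
total function with constant value $\top$. Substitution and conversion do
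not change $\cV(T)$.

A \emph{valuation} of $\G$ is a pair $\eta=(\theta,\xi)$ with
$\theta:\G\leadsto\Omega$ and $x\xi\in\cV(x\G)$. For $p=(u,a)$, the
valuation $\eta_x^p$ extends $\theta$ by $x\mapsto u$ and $\xi$ by
$x\mapsto a$. Suppose that each predicate symbol $F$ has a value
$I_F\in\cV(\tau_F)$. We define $\I{t}_\eta$ by induction on terms $t$
typable in $\G$. Objects have the value $\bullet$. For predicates and
kinds,
\begin{align*}
\I{\star}_\eta&=\SN,\qquad \I{x}_\eta=x\xi,\qquad \I{F}_\eta=I_F,\\
\I{(x:U)V}_\eta&=\Pi_{p\in\El{U}_\eta}\I{V}_{\eta_x^p},\\
\I{[x:U]P}_\eta&=\text{the function }(\bar u,a)\mapsto\I{P}_{\eta_x^{(u,a)}},
  \text{ for }(u,a)\in\El{U}_\eta,\\
\I{Pu}_\eta&=\I{P}_\eta(\overline{u\theta},\I{u}_\eta)
  \text{ if this is defined, and $\top$ otherwise.}
\end{align*}
Simultaneously, for a type or kind $T$, we put
\[ \El{T}_\eta=\{(u,a)\mid u:T\theta,\ u\in\I{T}_\eta,\ a\in D_\eta(T)\}. \]
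Here $D_\eta(T)=\cV(T)$ if $T$ is a type or $\star$. For a kind $(x:U)K$,
it is the set of values $\varphi$ such that, for all
$p=(u,a)\in\El{U}_\eta$, $\varphi(\bar u,a)$ is defined and lies in
$D_{\eta_x^p}(K)$. Always $\top\in D_\eta(T)$. So
$(z,\top)\in\El{T}_\eta$ for every variable $z:T\theta$.

A term is \emph{proper} in $\eta$ if its evaluation meets no undefined
application. Explicitly, objects, sorts, variables and symbols are
proper. A product, or an abstraction that is a predicate, with binder
$x:U$ is proper if $U$ is proper and its body is proper in $\eta_x^p$ for
all $p\in\El{U}_\eta$. A predicate $Pu$ is proper if $P$ and $u$ are
proper and the application in the last clause above is defined.

\begin{lemma}
\label{lem-subst}
(a) These notions are well defined, and depend only on
$\overline{x\theta}$ and $x\xi$ for the free variables $x$ of the term.
Types and kinds are interpreted by candidates.

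(b) Let $\delta:\G'\leadsto\G$, and let $\delta\eta$ be the valuation
$(\delta\theta,\ x\mapsto\I{x\delta}_\eta)$ of $\G'$. Then
$\I{t\delta}_\eta=\I{t}_{\delta\eta}$, and likewise for $D$ and
$\El{\cdot}$. If $t$ is proper in $\delta\eta$, and $x\delta$ is proper
in $\eta$ for all $x$ free in $t$, then $t\delta$ is proper in $\eta$.
\end{lemma}

\begin{proof}
Both parts are structural inductions. In (a), $\theta$ enters only
through classes $\overline{u\theta}$ and through the inhabitants of types
$U\theta$, and both are invariant under $\equiv$. So the clause for
abstraction does not depend on the representative $u$, and
Lemma~\ref{lem-cand}(a) applies to products. In (b), the case of a
variable is the definition of $\delta\eta$. In the other cases $t$ and
$t\delta$ are evaluated by the same clause.\qed
\end{proof}

We write $\eta\models t:T$ if $t$ is proper in $\eta$ and
$(t\theta,\I{t}_\eta)\in\El{T}_\eta$. For $T=\Box$, this means that $t$
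is proper and $t\theta\in\SN$. A valuation of $\G$ is \emph{valid} if
$\eta\models x:x\G$ for all $x\in\dom(\G)$. A \emph{valid pair}
$(f,\eta)$ consists of a symbol and a valid valuation of $\G_f$. Its
\emph{term} is $f\vec x\theta$. It is \emph{computable} if
$\eta\models f\vec x:U$, where $U$ is the output type. A symbol is
\emph{computable} if all its valid pairs are.

\subsubsection{Constant predicate symbols.}

The value $I_C$ is a total curried function that ignores the classes in
its arguments, so we write $I_C(\vec a)$. We define it by induction on
the equivalence class of $C$, so that:
\begin{quote}
$(*)$\quad $t\in I_C(\vec a)$ if and only if $t\in\SN$ and, whenever
$t\to^*g\vec u$ for a full application of a constructor $g$ of $C$ and
$j\in\Acc(g)$, we have
$u_j\in\I{W_j}_{(\{\vec y\mapsto\vec u\},\xi)}$, where
$Y\xi=a_{\iota_Y}$.
\end{quote}
The right-hand side always defines a candidate. For (R3), a reduction
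from a neutral term to $g\vec u$ cannot consist of $\cE$-steps only, so
it passes through a $\red$-reduct.

Order candidates by inclusion, and functions with the same domain
pointwise. The families $(I_C)$ for the current class that are monotone
in the positions $\Ind(C)$ form a complete lattice. Both
$\Pi_{p\in A}R_p$ and $D_\eta((x:U)K)$ decrease when their domain grows,
and increase when their codomain grows. By induction on terms, $\I{W_j}$
is therefore monotone in the symbols and variables that occur only
positively. So the right-hand side of $(*)$ is a monotone operator on
this lattice. We take its greatest fixpoint. For a primitive class, the
constant family $\SN$ is a fixpoint, by induction on the class. Hence
$I_C(\vec a)=\SN$ when $C$ is primitive.

\begin{lemma}[Matching]
\label{lem-match}
Let $(f\vec l\to r,\G,\rho)$ be well formed and safe, and let $(f,\eta)$
be a valid pair with term $f\vec l\sigma$. Put $\eta'=(\sigma,\xi')$,
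where $x\xi'=x_{\kappa_x}\xi$ if $\kappa_x$ is defined and $x\xi'=\top$
otherwise. Then $\eta'$ is a valid valuation of $\G$. Moreover,
$\gamma\rho\eta'$ and $\eta$ give the same classes and values to the
variables free in $\vec T$ and $U$.
\end{lemma}

\begin{proof}
The classes agree since $x\sigma\downarrow x\rho\sigma$, and the values
agree by safety. By Lemma~\ref{lem-subst},
$\El{T_i\gamma\rho}_{\eta'}=\El{T_i}_\eta$. In particular
$x\xi'\in D_{\eta'}(x\G)$ for all $x$.

It remains to show that $t\sigma\in\I{T}_{\eta'}$ for every accessible
pair $(t,T)$. We have just seen this for $(l_i,T_i\gamma\rho)$. Suppose
that it holds for $(g\vec u,C\vec v\delta\rho)$, and let $j\in\Acc(g)$.
By $(*)$, $u_j\sigma\in\I{W_j}_{(\delta\sigma,\zeta)}$, where
$Y\zeta=\I{v_{\iota_Y}\delta\rho}_{\eta'}=\I{Y\delta\rho}_{\eta'}$. By
Lemma~\ref{lem-subst}, this set is $\I{W_j\delta\rho}_{\eta'}$.\qed
\end{proof}

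\subsubsection{Defined predicate symbols.}

If there are any, $\to$ is confluent on $\Lambda$. An \emph{input} of $F$
is a list $\vec p$ of $\alpha_F$ pairs $(\bar t_i,a_i)$ with
$a_i\in\cV(T_i)$. It \emph{matches} a rule $F\vec l\to r$ by $\sigma$ if
$F\vec l\sigma\in\Lambda$ and $l_i\sigma\equiv t_i$ for all $i$.

\begin{lemma}
\label{lem-unique}
If an input matches, it determines the rule and the classes
$\overline{x\sigma}$. Moreover $\vec t\to^*\vec l\sigma'$ for some
$\sigma'$ pointwise equivalent to $\sigma$.
\end{lemma}

\begin{proof}
Let $\hat l_i$ be the linearized patterns. By (A4), every step from an
instance of $\hat l_i$ takes place inside the instance of a variable.
Given two matches, confluence yields common reducts of the arguments.
These form a common instance of the two linearized left-hand sides, so
the two rules coincide. At each variable position we find a common reduct
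of the two substitutions. In the same way, $t_i$ reduces to an instance
of $\hat l_i$ that has a reduct of $x\sigma$ at each position of $x$.
Joining the reducts of each $x\sigma$ gives $\sigma'$.\qed
\end{proof}

For a matching input, let $\eta_{\vec p}=(\sigma,\xi)$, where
$x\xi=a_{\kappa_x}$ if $\kappa_x$ is defined and $x\xi=\top$ otherwise.
We obtain $I_F$ by currying a partial function $J_F$ on inputs, so that
only the last of the $\alpha_F$ applications can be undefined. (As an
exception, if $\alpha_F=0$ and $J_F$ is undefined, we put $I_F=\top$ and
count $F$ as improper.)

We proceed by induction on the precedence. A family $J$ for the current
class is \emph{coherent} if, whenever $J_F(\vec p)$ is defined, one of
the following holds:
\begin{itemize}
\item $\vec p$ matches no rule, and $J_F(\vec p)=\top$;
\item $\vec p$ matches $F\vec l\to r$, the term $r$ is proper in
$\eta_{\vec p}$, and $J_F(\vec p)=\I{r}_{\eta_{\vec p}}$.
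\end{itemize}
By the schema, $r$ contains no greater symbol, and those of the current
class occur only at the head of full applications. So extending $J$ keeps
a proper $r$ proper, with the same value. The union of a chain of
coherent families is therefore coherent, and Zorn's lemma gives a maximal
one. By maximality, $J_F(\vec p)$ is defined whenever $\vec p$ matches no
rule, or matches a rule whose right-hand side is proper in
$\eta_{\vec p}$.

\begin{lemma}[Invariance]
\label{lem-inv}
If $t$ is proper in $\eta$ and $t\to t'$, then $t'$ is proper in $\eta$
and $\I{t'}_\eta=\I{t}_\eta$. If $t$ is a type or kind, also
$D_\eta(t')=D_\eta(t)$ and $\El{t'}_\eta=\El{t}_\eta$.
\end{lemma}

\begin{proof}
By induction on $t$. Objects are trivial. Steps below the root follow
from the induction hypothesis, since they preserve $\equiv$-classes. No
equation applies at the root of a predicate, so two cases remain.

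Let $t=([x:U]P)u$. Since $t$ is proper, there is
$(u_0,\I{u}_\eta)\in\El{U}_\eta$ with $u_0\equiv u\theta$. In the
corresponding extension of $\eta$, $P$ is proper and has the value
$\I{t}_\eta$. Apply Lemma~\ref{lem-subst}.

Let $t=F\vec l\sigma$ and $t'=r\sigma$. The input $\vec p$ given by the
arguments matches the rule by $\sigma\theta$, and $J_F(\vec p)$ is
defined. So $r$ is proper in $\eta_{\vec p}$, with value $\I{t}_\eta$. By
smallness, for each predicate variable $x$ of $r$, the term $x\sigma$ is
the argument of $t$ at position $\kappa_x$. Hence $x\sigma$ is proper,
and $\eta_{\vec p}$ agrees with $\sigma\eta$ on the variables of $r$.
Apply Lemma~\ref{lem-subst} again.\qed
\end{proof}

\begin{lemma}[Soundness]
\label{lem-sound}
(a) Suppose that all symbols are computable. If $\G\vdash t:T$ and $\eta$
is valid, then $\eta\models t:T$ and $T$ is proper.

(b) Let $(\sigma,\xi)$ be a valid valuation of the environment of a rule
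or equation headed by $f$. Suppose that the symbols smaller than $f$ are
computable. Suppose also that a valid pair is computable whenever its
term is an instance of a recursive call by an extension of $\sigma$. Then
the same conclusion holds for each judgment $\Delta\thc t:T$ of the fixed
derivations and each valid extension $\eta$ of $(\sigma,\xi)$ to
$\Delta$.
\end{lemma}

\begin{proof}
By induction on the derivation. The cases (ax), (var), (weak) and that of
a variable of the rule follow from validity and the induction hypothesis.

(prod) The induction hypothesis gives properness and $U\theta\in\SN$.
Applied at $\eta_x^{(z,\top)}$, with $z:U\theta$ fresh, it shows that the
body is strongly normalizing. So the product is in $\SN$. Its value is a
candidate by Lemma~\ref{lem-subst}.

(abs) The type $(x:U)V$ is proper and its instance is in $\SN$. As
before, $([x:U]v)\theta\in\SN$. For $p\in\El{U}_\eta$ we have
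$\eta_x^p\models v:V$. This gives properness and the condition on the
value. Lemma~\ref{lem-cand}(b) gives membership in $\I{(x:U)V}_\eta$.

(app) For $t:(x:U)V$ and $u:U$, the pair $p=(u\theta,\I{u}_\eta)$ is in
$\El{U}_\eta$. By the definitions of $\Pi$ and $D$, the term $tu$ is
proper and $((tu)\theta,\I{tu}_\eta)\in\El{V}_{\eta_x^p}$. Also $V$ is
proper in $\eta_x^p$. Apply Lemma~\ref{lem-subst}(b).

(conv) Both types are proper by the induction hypothesis, and they have a
common reduct. Apply Lemma~\ref{lem-inv}.

(symb) The premise shows that $\tau_g=(\vec y:\vec W)V$ is proper. We
show by downward induction on $k$ that every valid valuation of
$y_1,\dots,y_k$ satisfies $gy_1\dots y_k:(y_{k+1}:W_{k+1})\dots V$. For
$k=\alpha_g$, this is the computability of $g$. For $k<\alpha_g$, the
instance is in $\SN$ because only its arguments can be rewritten, and the
other requirements follow from the case $k+1$.

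(rec) By the premises, the $u_i$ are proper and $(g,\delta\eta)$ is a
valid pair. It is computable by assumption. Since $\tau_g$ is proper, $V$
is proper in $\delta\eta$. Apply Lemma~\ref{lem-subst}(b).\qed
\end{proof}

\subsubsection{First-order symbols.}

We first note a consequence of typing.
\begin{quote}
(N)\quad In a well-typed term, a full application of a first-order symbol
is never applied to a further argument.
\end{quote}
Indeed, its type is $\star$ or $C\vec v$ with $C$ constant, and neither
is convertible to a product. This is clear for $\star$, and for $C\vec v$
under confluence. Otherwise no rule is headed by a predicate symbol.
Replace the maximal object subterms of predicates by one constant. This
turns conversion into $\beta$-conversion, and the Church--Rosser theorem
applies.

Let $\beta(t)$ denote the $\beta$-normal form of $t$.

\begin{lemma}
\label{lem-proj}
Let $\cR_\omega=\emptyset$, and let $t\in\Lambda$ be strongly
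$\beta$-normalizing. If $t\to_{\cR\cup\cE}t'$, then $\beta(t')$ exists
and $\beta(t)\to_{\cR\cup\cE}^*\beta(t')$.
\end{lemma}

\begin{proof}
Let the step replace $l\sigma$ by $r\sigma$, and let $\vec z$ list the
variables of $l$. Obtain $t_0$ from $t$ by replacing this redex by
$e(\vec z\sigma)$, where $e$ is a fresh symbol. For any term $w$, let
$w^l$ result from replacing every $e\vec u$ by
$l\{\vec z\mapsto\vec u\}$, and define $w^r$ likewise. Thus $t_0^l=t$ and
$t_0^r=t'$.

A $\beta$-step from $w$ yields at least one $\beta$-step from $w^l$, and
zero or more from $w^r$. So $t_0$ has a $\beta$-normal form $n$, with
$t\to_\beta^*n^l$ and $t'\to_\beta^*n^r$. The term $n^l$ is
$\beta$-normal, since $l$ is algebraic and not a variable. Rewriting the
copies of $l$ gives $n^l\to_{\cR\cup\cE}^*n^r$. These steps create no
$\beta$-redex, because right-hand sides are algebraic, those of equations
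are not variables, and (N) applies to rules. So $n^r$ is
$\beta$-normal.\qed
\end{proof}

The next theorem is used with $\cG=\cF_1$. Other sets occur in
Section~\ref{sec-chain}.

\begin{theorem}[Algebraic subsystems]
\label{thm-fo}
Let $\cG$ be a set of symbols, and let $\cR_\cG$ and $\cE_\cG$ be the
rules and equations headed in $\cG$. Suppose that their sides are
algebraic terms over $\cG$, that $\to_{\cE_\cG}^*\to_{\cR_\cG}$
terminates on such terms, and that $\cE_\cG$ is non-duplicating. Suppose
also that $\cR_\cG$ is non-duplicating, or else that $\cG=\cF_1$ and
$\cR_\omega=\emptyset$. Then every full application $f\vec t\in\Lambda$
with $f\in\cG$ and $\vec t\in\SN$ is in $\SN$.
\end{theorem}

\begin{proof}
Write $t\in\Lambda$ as $c[a_1,\dots,a_n]$, where the context $c$ is made
of full applications of symbols of $\cG$ and no $a_i$ is such an
application. The $a_i$ are the \emph{aliens} of $t$. The \emph{cap} of
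$t$ is $c[z,\dots,z]$, for one fixed variable $z$. We show that $t\in\SN$
if its aliens are in $\SN$. Let $A(t)$ be the multiset of the $h(a_i)$.
Let $o(t)$ be the ordinal height of the cap for
$\to_{\cE_\cG}^*\to_{\cR_\cG}$. There are four kinds of steps, and each
keeps the aliens in $\SN$.
\begin{enumerate}
\item An $\cE$-step at a position of $c$. Its pattern lies in $c$, so the
same step applies to the cap. Since $\cE_\cG$ is symmetric and
non-duplicating, the aliens are only permuted. So $A$ and $o$ are
unchanged.
\item An $\cE$-step in an alien. The result is an alien, because
$\cE$-steps are reversible and send full applications headed in $\cG$ to
such applications. So $A$ and $o$ are unchanged.
\item An $\cR$-step at a position of $c$. It lowers $o$. If the rule is
non-duplicating, it does not raise $A$.
\item A $\beta$- or $\cR$-step $a_i\to a_i'$. The alien $a_i$ gives way
to the aliens of $a_i'$, whose heights are at most $h(a_i')<h(a_i)$. So
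$A$ decreases.
\end{enumerate}
If $\cR_\cG$ is non-duplicating, the pair $(A(t),o(t))$ is thus unchanged
by $\cE$-steps and lowered lexicographically by all other steps. Hence
$t\in\SN$.

In the other case, we show the same for the pair $(o(\beta(t)),A(t))$.
Here $\beta(t)=c[\beta(a_1),\dots,\beta(a_n)]$. A step of kind 1 or 3
induces the same step in the cap of $\beta(t)$. So it preserves or lowers
$o(\beta(t))$, respectively. It remains to see that steps of kinds 2 and
4 do not raise $o(\beta(t))$; those of kind 2, being reversible, then
preserve it. This is clear for $\beta$-steps. For the others, by
Lemma~\ref{lem-proj}, it suffices that no $\cR$- or $\cE$-step raises
$o$. The only case not covered by 1--3 is an $\cR$-step in an alien. By
(N), the result is an alien, so the cap is unchanged.\qed
\end{proof}

A symbol outside $\cH$ is a first-order function symbol, and its output
type is interpreted by $\SN$. By (A2) and Theorem~\ref{thm-fo}, it is
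computable.

\subsubsection{Higher-order and predicate symbols.}

Condition (C) is used only in the following proof.

\begin{theorem}[Computability]
\label{thm-ho}
Every symbol of $\cH$ is computable.
\end{theorem}

\begin{proof}
Write $t>t'$ if a sequence of steps between calls, at least one of them
strict, leads from $t$ to $t'$. By (C), $>$ is well founded. By (E),
steps keep the head in its precedence class. Let $(f,\eta)$ be a valid
pair, with term $t$ and output type $U$. We prove it computable by
induction on the precedence, and then on $t$ with respect to $>$.

Suppose that a valid pair has a term reached from $t$ by zero or more
steps, and that this term is an instance of the left-hand side of a rule
or equation. Then Lemma~\ref{lem-sound}(b) applies to the valuation given
by Lemma~\ref{lem-match}. Indeed, smaller symbols are computable, and the
instances of recursive calls that it mentions are below $t$. We refer to
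this as \emph{closure}.

\emph{Equations.} We claim that every $t'\sim t$ is the term of a valid
pair $(g,\eta')$ whose output type $V$ has two properties. First,
$\I{V}_{\eta'}=\I{U}_\eta$. Second, if one of $U$ and $V$ has the form
$C\vec v$ with $C$ constant, then both do, with the same $C$ and the same
values of the arguments.

We follow the $\cE$-steps one at a time. A step in an argument is handled
by (R2) and Lemma~\ref{lem-subst}(a). For a step at the root, call the
current pair $(f,\eta)$ again and use the notation of (E). Let $\eta_0$
be the valuation of Lemma~\ref{lem-match}. Closure gives
$\eta_0\models m_i:W_i\delta$, so $(g,\delta\eta_0)$ is valid, and
\[ \I{V}_{\delta\eta_0}=\I{V\delta}_{\eta_0}=\I{U\gamma}_{\eta_0}
   =\I{U}_\eta. \]
The equation is safe in both directions, so $\gamma$ and $\delta$ send
the predicate variables of $U$ and $V$ to variables. As
$V\delta=U\gamma$, the type $U$ is headed by $C$ if and only if $V$ is.
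The displayed computation then applies to each argument of $C$. This
proves the claim.

\emph{Reducts.} Let $t\sim t'\to t''$, where the last step is a $\beta$-
or $\cR$-step, and take $(g,\eta')$ from the claim. If the step is in an
argument, then $t''<t$, and $t''$ is the term of a valid pair with the
same classes and values as $\eta'$. So the induction hypothesis applies.
If the step is at the root, closure applies, together with
Lemmas~\ref{lem-subst} and~\ref{lem-match}. In both cases
$t''\in\I{V}_{\eta'}=\I{U}_\eta$.

\emph{The term.} If $f$ is not a constructor, then $t$ is neutral by the
claim, and $t\in\I{U}_\eta$ by (R3). Otherwise $\I{U}_\eta=I_C(\vec a)$,
and we check $(*)$. All $\red$-reducts of $t$ are in $I_C(\vec a)$. So
$t\in\SN$, and only the constructor terms $g\vec u\sim t$ remain to be
considered. For these, the claim gives $u_j\in\I{W_j}_{\eta'}$, and
$\eta'$ gives each predicate variable $Y$ of $W_j$ the value
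$a_{\iota_Y}$, as required.

\emph{The value.} It remains to see that $f\vec x$ is proper, with value
in $D_\eta(U)$. This is immediate if $f$ is a function symbol or a
constant predicate symbol, or if the input $\vec p$ given by $\eta$
matches no rule. Otherwise, by Lemma~\ref{lem-unique}, steps in the
arguments lead from $t$ to an instance of the left-hand side of the
matched rule $f\vec l\to r$. These steps preserve validity, classes and
values. Closure gives $\eta_{\vec p}\models r:U\gamma\rho$. So $r$ is
proper in $\eta_{\vec p}$, and $J_f(\vec p)$ is defined by maximality.
Its value $\I{r}_{\eta_{\vec p}}$ lies in
$D_{\eta_{\vec p}}(U\gamma\rho)=D_\eta(U)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
All symbols are now known to be computable. Let $\G\vdash t:T$, with $\G$
embedded in $\Omega$. The identity substitution with the values $\top$ is
a valid valuation. By Lemma~\ref{lem-sound}(a), $t\in\SN$.\qed
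\end{proof}

\section{The chain condition}
\label{sec-chain}

Under (E), condition (C) can be checked separately on each precedence
class. This is where finiteness of the $\sim$-classes is useful.

\begin{theorem}
\label{thm-chain}
Assume (A1)--(A4) and (E), and that the $\sim$-classes are finite. Then
(C) holds on a precedence class $\cG\subseteq\cH$ in each of the
following cases.

(a) The recursive calls of the rules and equations headed in $\cG$ are
decreasing, and in each such equation $f\vec l\to g\vec m$, the list
$\vec m$ is obtained from $\vec l$ by permuting arguments within the
multisets of the status.

(b) These recursive calls have no local variables and are subterms of the
corresponding right-hand sides, proper ones for equations, and every call
headed in $\cG$ is in $\SN$.
\end{theorem}

\begin{proof}
For $t\in\SN$, let $w(t)=(h(t),n(t))$, where $n(t)$ is the greatest size
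of a term $t'\sim t$. Order these pairs lexicographically. Then $w$ is
preserved by $\cE$-steps. It is lowered by $\beta$- and $\cR$-steps, and
by passing to a proper subterm.

In case (b), weak steps preserve $w$ and strict steps lower it.

In case (a), compare calls $f\vec t$ first by the $w(t_i)$, according to
the status, and then by the multiset of all the $h(t_i)$. Weak steps
preserve both components. A recursive call lowers the first. A strict
step in an argument does not raise the first, and lowers the second.\qed
\end{proof}

Case (a) includes every class that heads no equation. So, with the
subterm ordering and the three minor strengthenings, the theorem of
\cite{rta} is true when all equations are first-order. It remains true if
one adds commutativity for higher-order symbols with multiset status,
subject to (E).

Case (b) shows that, for recursive calls of the stated form and under the
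other hypotheses of Theorem~\ref{thm-chain}, condition (C) is
\emph{equivalent} to strong normalization. It also combines with
Theorem~\ref{thm-fo}, whose proof does not use (C). For instance, take
the polymorphic sets of \cite{rta}, with each equation written using a
single type variable:
\begin{align*}
add\ A\ x\ (add\ A\ y\ S)&=add\ A\ y\ (add\ A\ x\ S)\\
union\ A\ S\ S'&=union\ A\ S'\ S\\
union\ A\ S\ (union\ A\ S'\ S'')&=union\ A\ (union\ A\ S\ S')\ S''.
\end{align*}
These equations satisfy (E) and are non-duplicating. If
$\cG=\{add,union\}$ is a precedence class that heads no rule, its calls
are in $\SN$ by Theorem~\ref{thm-fo}, and (C) holds on it.

\section{Conclusion}

The closure condition of \cite{rta} makes safe equations preserve the
computability of arguments. It does not make them preserve the ordering
that justifies recursive calls, and the theorem fails without such a
requirement. Under the hypotheses of Theorem~\ref{thm-main}, the
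equations are handled by one induction on calls, and first-order
rewriting by one pair of measures, read in either order. We leave open
the search for syntactic criteria for (C) in two cases: associative
symbols defined by non-algebraic rules, and recursion through functional
arguments of constructors.

\end{document}
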